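\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}

\title{A Curse of Dimensionality for Minimum MMD Estimation\\ of Gaussian Mixtures with Radial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum Mean Discrepancy (MMD) is an attractive loss for fitting Gaussian mixtures because its sampling error has a bound that is free of the dimension $d$. We show that the fitted mixture nevertheless needs a sample size whose exponent in $d$ grows with the number $K$ of components. Fix $K\ge6$, or $K\ge5$ if the covariances are known. For all large $d$ and every continuous radial kernel, there is a well-separated mixture of $K$ unit-covariance Gaussians on which the $K$-component fit fails with $d^{2K-5}$ independent observations: with probability at least $2/3$, every global minimizer has total variation error at least $c(\log d)^{-2K}$. For a fixed kernel profile with the median heuristic, the error is at least a constant. Other estimators need only $\widetilde O(d^2)$ observations. With known covariances a Gaussian kernel reaches any fixed accuracy with $O(d^{2K-1})$ observations, so in that case the exponent is sharp up to an additive constant. We also find the order of the asymptotic variance for the Gaussian kernel and collinear unit-covariance components, and we bound the worst-case population breakdown point by $O(d^{1-K})$ for translation-invariant kernels that vanish at infinity.
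\end{abstract}

\section{Introduction}

Minimum distance estimation is a classical alternative to maximum likelihood. When the distance is the MMD \cite{gretton} of a kernel bounded by one, the estimator comes with a very general guarantee. In any well-specified model and any dimension, its expected MMD error is at most $2/\sqrt n$ \cite{cherief}.

Álvarez-López and Matabuena \cite{source} build on this estimator to learn time-varying distributions in digital health. They fit a Gaussian mixture by MMD, using a Gaussian kernel with the median heuristic, and they interpret its components as clinical phenotypes. Their reasons for the choice include statistical efficiency, robustness and scalability to multivariate data. Their Theorem~2 gives the rate $n^{-1/2}$ for the parameters of a regular mixture in fixed dimension.

An interpretable fit must find the right components, which a small MMD does not guarantee. We therefore ask how many observations the minimum MMD estimator needs to find them when $d$ is large.

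It is known that a fixed kernel sees differences in high moments only faintly. This does not settle the question. A finite mixture has few parameters, and the estimator compares two candidates through a witness function adapted to that pair, so most of the sampling noise is irrelevant to the comparison. We prove that the estimator fails for a different reason: it gives up a true component and spends it on fitting noise.

\subsection*{Notation and Problem Definition}

Let $\widehat P_n$ be the empirical measure of $n$ independent observations from a law $P$ on $\R^d$. We study
\begin{equation}\label{eq:est}
 \widehat Q\in\operatorname*{argmin}_{Q\in\M_q}\MMD_k(\widehat P_n,Q),
 \qquad Q=\sum_{s=1}^K\alpha_s\,\N(m_s,\Sigma_s),\quad\alpha\in\Delta^{K-1}.
\end{equation}
In the model $\M_2$ every $\Sigma_s$ equals the identity $I$. In the model $\M_3$ the $\Sigma_s\succ0$ are free, and \eqref{eq:est} is the fixed-time estimator of \cite[Theorem~2]{source}. The index $q\in\{2,3\}$ is the lowest order of moments that a single component cannot match at will. The true law will always belong to $\M_2$, so both models are well specified. The median heuristic takes the bandwidth $\sigma$ to be the median distance between two observations. The number $K$ is fixed and $d$ is large.

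\subsection*{Contributions}

\begin{enumerate}
\item For $K\ge q+3$ and every radial kernel, we construct a mixture on which \eqref{eq:est} fails, with probability at least $2/3$, for each $n$ between $d^{2q}$ and $d^{2K-5}$. The kernel may even be selected from a prescribed compact family after seeing the data (Theorem~\ref{thm:main} and Corollary~\ref{cor:tv}).
\item For $\M_2$, we prove that a Gaussian kernel needs only $O(d^{2K-1})$ observations (Theorem~\ref{thm:upper}). A preliminary spectral projection reduces this to $O(d)$ (Proposition~\ref{prop:pca}).
\item For the Gaussian kernel with $\sigma^2\asymp d$ and $K\ge3$ collinear unit-covariance components, we determine the order of the asymptotic variance. The loss of efficiency persists as $n\to\infty$ (Theorem~\ref{thm:var}).
\item For every translation-invariant kernel vanishing at infinity, contamination of size $O(d^{1-K})$ breaks down the population estimator at some equally weighted mixture (Proposition~\ref{prop:break}).
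\end{enumerate}

\section{Related Work and Preliminaries}

\paragraph{Minimum MMD estimation.}
Briol et al.\ \cite{briol} established consistency and asymptotic normality. For the scale of a single Gaussian, they found that a bandwidth growing at least like $d^{1/4}$ keeps the asymptotic variance bounded in $d$. Chérief-Abdellatif and Alquier \cite{cherief} proved dimension-free MMD bounds under dependence and contamination. The mixture method of \cite{source} has since been extended to Hilbert spaces \cite{hilbert}, and the optimization of MMD objectives is studied in \cite{kang,logarajah}. Our lower bound concerns global minimizers, so better optimization does not remove it.

\paragraph{Kernels in high dimension.}
Kernel two-sample tests lose power in high dimension \cite{ramdas}, at a rate governed by the first moment that differs \cite{yan}. Kernel regression has a similar hierarchy of polynomial degrees \cite{ghorbani}. The works \cite{domingo,kurkin} construct pairs of laws that are far apart but nearly equal in MMD. We borrow from this literature the use of spherical harmonics and the fact that a kernel attenuates high degrees. These results concern tests, regression, or the metric itself. To our knowledge, no $d^{\Omega(K)}$ lower bound was known for the estimator \eqref{eq:est}.

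\paragraph{Learning Gaussian mixtures.}
Total variation error $\varepsilon$ is attainable with $\widetilde O(Kd^{q-1}/\varepsilon^2)$ observations in $\M_q$ \cite{ashtiani}. For location mixtures with bounded means the sharp rates are known \cite{doss} and are attainable in polynomial time for fixed $K$ \cite{he}. Gauss quadrature is a standard source of mixtures with matching moments \cite{wu}. Placing such mixtures along one direction is the device behind the statistical query lower bounds of \cite{dks}, and we use it too. Those are computational bounds for non-spherical components. Our examples are spherical and are easy for spectral methods \cite{vempala}.

\paragraph{Radial kernels.}
By a \emph{radial kernel} we mean a nonzero continuous positive semidefinite function of $\|x-y\|$ on $\R^d$ that vanishes at infinity. For $d\ge2$ the last condition only removes an additive constant, which does not affect the MMD. Let $v$ be uniform on the unit sphere and put $\Omega_d(t)=\E e^{\ii tv_1}$. Every radial kernel has the form
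\[
 k(x,y)=\int_{(0,\infty)}\Omega_d(r\|x-y\|)\,\rho(\dd r)
\]
for a finite nonzero measure $\rho$ \cite{schoenberg}. Write $\|f\|_{r,p}=(\E|f(rv)|^p)^{1/p}$, $\|f\|_r=\|f\|_{r,2}$ and $\langle f,g\rangle_r=\operatorname{Re}\E f(rv)\overline{g(rv)}$. If two laws have characteristic functions $\Phi$ and $\Psi$, their squared MMD is $\int\|\Phi-\Psi\|_r^2\,\rho(\dd r)$.

A \emph{profile} is a function $\phi$ such that $\phi(\|x-y\|)$ is a radial kernel in every dimension. The Gaussian, Laplace, Matérn and inverse multiquadric kernels are examples.

\section{Mathematical models}

Fix a separation $\lambda>0$, as large as desired. Our examples are
\begin{equation}\label{eq:truth}
 P_{w,D}=(1-w)\,\N(0,I)+\frac{w}{K-1}\sum_{s=1}^{K-1}\N\bigl((D+s\lambda)e_1,I\bigr).
\end{equation}
They consist of one \emph{heavy} component and a distant \emph{light} group of $K-1$ collinear components.

We call a fit \emph{$R$-localized} if one mean lies within distance $R$ of the origin, the other $K-1$ means lie within distance $R$ of $De_1$, and
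\[
 \Sigma_s\succeq I/R,\qquad\|\Sigma_s-I\|_F\le R\qquad\text{for all }s.
\]
For large $R$ this is a weak notion of success. It asks for the right number of components in each place and puts no condition on the weights.

\paragraph{Why does the estimator fail?}
Consider a Gaussian kernel with $\sigma^2\asymp d$. Gauss quadrature replaces the light group by $K-2$ components with the same first $2K-5$ moments. This costs about $d^{-(2K-4)}$ in squared MMD. The freed component can be used to split the heavy one along the noise in its $q$-th moments, which gains about $1/(nd)$. The exchange is profitable until $n\approx d^{2K-5}$.

Two difficulties remain. The light components can also fit noise, and we must show that they gain less from it. A general kernel also mixes many scales. Its dependence on scale will enter through the number
\[
 \beta(\mathcal K)=\min\Bigl\{(\log d)^{2K},\ \sup_{k\in\mathcal K}
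 \frac{\int r^{2q}(1+r^2)^{2K}e^{-r^2}\rho(\dd r)}{\int r^{2q}e^{-r^2}\rho(\dd r)}\Bigr\},
\]
defined for a family $\mathcal K$ of radial kernels.

\subsection{Theory}

We state the results here and give the proofs in Section~\ref{sec:proofs}.

\begin{theorem}[Failure for every radial kernel]\label{thm:main}
Fix $q\in\{2,3\}$, $K\ge q+3$, $\lambda>0$ and $R\ge1$. There are $c_0\in(0,1/10]$ and $d_0$, depending only on these numbers, with the following property. Let $d\ge d_0$, and let $\mathcal K$ be a family of radial kernels on $\R^d$ that is compact in the uniform norm. Then there is $D_0$ such that, whenever
\[
 D\ge D_0,\qquad d^{-1/100}\le w\le c_0/\beta(\mathcal K),\qquad d^{2q}\le n\le d^{2K-5},
\]
a sample of size $n$ from $P_{w,D}$ satisfies, with probability at least $0.68$,
\[
 \inf_{Q\in\M_q}\MMD_k(\widehat P_n,Q)\;<\;\inf_{\substack{Q\in\M_q\\ R\text{-localized}}}\MMD_k(\widehat P_n,Q)
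 \qquad\text{for all }k\in\mathcal K .
\]
\end{theorem}

The family may be a single kernel, a finite collection, or a compact interval of bandwidths. Since the inequality is strict, the result also applies to minimizing sequences when the minimum is not attained.

\begin{corollary}[Total variation error]\label{cor:tv}
Fix $q\in\{2,3\}$, $K\ge q+3$ and $\lambda>0$. Let $d$ be large and $d^{2q}\le n\le d^{2K-5}$.
\begin{enumerate}
\item For every compact family $\mathcal K$ of radial kernels there is a mixture $P$ of the form \eqref{eq:truth} such that, with probability at least $2/3$, every minimizer \eqref{eq:est} with any $k\in\mathcal K$ has $\TV(\widehat Q,P)\ge c(\log d)^{-2K}$. Here $c=c(K,\lambda)>0$.
\item Let $k=\phi(\|x-y\|/\sigma)$ for a fixed profile $\phi$, with $\sigma$ given by the median heuristic. There is a mixture $P$ of the form \eqref{eq:truth}, with all weights at least $c$, such that with probability at least $2/3$ every minimizer has $\TV(\widehat Q,P)\ge c$. Here $c=c(K,\lambda,\phi)>0$.
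\end{enumerate}
\end{corollary}

Define the sample complexity, as usual, as the size beyond which a given accuracy is guaranteed. Then no choice of radial kernel gives a sample complexity $C(K)(d/\varepsilon)^a$ with $a$ independent of $K$. In $\M_2$ the coefficient of $K$ in the exponent is exact.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $k(x,y)=e^{-\|x-y\|^2/(2\sigma^2)}$ with a deterministic $\sigma^2\in[d,4d]$. For all $d\ge1$ and $P,Q\in\M_2$,
\[
 \TV(P,Q)\le C_K\,\delta\log^{K/2}(e+1/\delta)\qquad\text{whenever}\quad \delta>0,\ \ \delta\ge d^{K-1/2}\MMD_k(P,Q).
\]
For $P\in\M_2$, with probability at least $0.9$, every minimizer over $\M_2$ satisfies this bound with $\delta=20\sqrt{d^{2K-1}/n}$.
\end{theorem}

Next we let $n\to\infty$ first. Let $V$ be the sandwich covariance of \eqref{eq:est} in the parameters $(\alpha,m)$ or $(\alpha,m,\Sigma)$. It is the covariance of the influence function, and hence of the Gaussian limit of a consistent sequence of minimizers \cite{briol}.

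\begin{theorem}[Asymptotic variance]\label{thm:var}
Fix $K\ge3$, distinct reals $a_s$ and positive weights $\alpha_s$, and let $P=\sum_s\alpha_s\N(a_se_1,I)$. For the Gaussian kernel with a deterministic $\sigma^2\in[d,4d]$, as $d\to\infty$,
\[
 \tr V\asymp d^{2K-3}\ \text{ in }\M_2,\qquad
 \tr V\asymp d^{\,2\lfloor(3K-1)/2\rfloor-4}\ \text{ in }\M_3 .
\]
The trace of the inverse Fisher information is of order $d$ and $d^2$, respectively.
\end{theorem}

Already for $K=3$ the orders are $d^3$ against $d$, and $d^4$ against $d^2$. Robustness also deteriorates, and here the kernel need not be radial.

\begin{proposition}[Breakdown]\label{prop:break}
Fix $q\in\{2,3\}$, $K\ge2$ and $\lambda>0$. Let $k$ be a nonzero continuous translation-invariant kernel on $\R^d$ that vanishes at infinity. There is a unit vector $v$ such that the following holds for $P=K^{-1}\sum_{s=1}^K\N(s\lambda v,I)$ and $C(K,\lambda)\,d^{1-K}\le\varepsilon<1$. Given any compact set of parameters, if $\|z\|$ is large enough, that set contains no minimizer of $\MMD_k((1-\varepsilon)P+\varepsilon\delta_z,\cdot)$ over $\M_q$.
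\end{proposition}

Finally, the large sample size is avoided if the kernel learns a subspace. We use the spectral projection of \cite{vempala}.

\begin{proposition}[Projection before fitting]\label{prop:pca}
Let $P\in\M_2$ and $n\ge2d\ge2K$. Let $U$ be the span of the top $K$ eigenvectors of the second-moment matrix of half of the sample. Project the other half onto $U$, and let $\widehat Q$ be a minimum MMD fit with unit covariances, means in $U$, and the Gaussian kernel on $U$ with $\sigma^2=K$. With probability at least $0.8$, the resulting mixture on $\R^d$ has $\TV(\widehat Q,P)\le C_K(d/n)^{1/4}$.
\end{proposition}

\section{Discussion}

The dimension-free MMD rate does not transfer to the components or to the density of a Gaussian mixture. With a radial kernel, a minimizer can value low-order noise above a component that is plainly present in the data. Tuning the bandwidth over a prescribed range does not prevent this.

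Our results concern the fixed-time estimator with exactly $K$ components. They do not cover the coupling across times or the Neural ODE step of \cite{source}. The lower bounds are asymptotic in $d$, so they do not bear on its one- and two-dimensional glucose analyses. We leave open the exact exponent between $2K-5$ and $2K-1$ in $\M_2$, a matching upper bound in $\M_3$, the range $n<d^{2q}$, fits with extra components, and the extension of Theorem~\ref{thm:main} to all translation-invariant kernels.

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary estimates}

In this subsection and the next, $c$ and $C$ are positive constants depending only on $q,K,\lambda,R$. The dimension is large, and $o(\cdot)$ refers to $d\to\infty$, uniformly in all other quantities.

\begin{lemma}\label{lem:bessel}
For all $t\ge0$, $|\Omega_d(t)|\le e^{-t^2/(2d)}+2e^{-d/10}$.
\end{lemma}

\begin{proof}
Put $\nu=d/2-1$. We have $\Omega_d(t)=\prod_l(1-t^2/j_l^2)$, where the positive zeros $j_l$ of the Bessel function $J_\nu$ exceed $\nu$ and satisfy $\sum_lj_l^{-2}=1/(2d)$ \cite[Ch.~15]{watson}. Hence $0\le\Omega_d(t)\le e^{-t^2/(2d)}$ for $t\le\nu$. The equation $\Omega_d''+(d-1)\Omega_d'/t+\Omega_d=0$ shows that $\Omega_d^2+\Omega_d'^2$ is nonincreasing. Since $\Omega_d'=-(t/d)\Omega_{d+2}$, its value at $t=\nu$ is at most $2e^{-\nu^2/(d+2)}$. This gives the bound for $t\ge\nu$.
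\end{proof}

We will use a frequency cutoff $B=C\log d$. Its constant is fixed in Step~2 below, using only Lemma~\ref{lem:bessel}. An \emph{exponent} is a function
\[
 \psi(\omega)=\ii\mu\cdot\omega-\tfrac12\omega^\top E\omega,\qquad \|\mu\|+\|E\|_F\le C,
\]
with $E$ symmetric, and $E=0$ if $q=2$. The characteristic function of $\N(\mu,I+E)$, multiplied by $e^{\|\omega\|^2/2}$, is $e^\psi$. Put $[\psi]=\|\mu\|+\|E\|_F+|\tr E|$. Recall that
\begin{equation}\label{eq:sphere}
 \E\,(v^\top Ev)(v^\top E'v)=\frac{\tr E\tr E'+2\tr(EE')}{d(d+2)} .
\end{equation}
Thus the linear and quadratic parts of $\psi$ have $\|\cdot\|_r$ norms at most $r\|\mu\|/\sqrt d$ and $r^2(\|E\|_F+|\tr E|)/d$. For $r^2\le B$ and fixed $p\ge2$ and $M\ge0$,
\begin{equation}\label{eq:taylor}
 \|\psi\|_r\le\frac{C(r+r^2)}{\sqrt d}\le d^{-2/5},\qquad
 \Bigl\|e^\psi-\sum_{l<M}\frac{\psi^l}{l!}\Bigr\|_{r,p}\le C_{p,M}\|\psi\|_r^M .
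\end{equation}
To see the second bound, note that $\|\psi\|_{r,p}\le C_p\|\psi\|_r$ by hypercontractivity on the sphere \cite{beckner}. So the set $\{|\psi|>1\}$ has measure smaller than any fixed negative power of $d$. On that set $|\operatorname{Re}\psi|\le CB$. Therefore $\|e^{|\operatorname{Re}\psi|}\|_{r,p}\le C_p$, and the remainder is at most $|\psi|^Me^{|\operatorname{Re}\psi|}$.

Call a function \emph{simple} if it is a real linear combination of at most $C$ functions of the form $e^\psi$, $\psi$ or $\psi\psi'$, with $\psi,\psi'$ exponents. The coefficients are bounded by $C$ and may depend on $r$.

The next lemma measures how much sampling noise a simple function can capture. Let $Z_1,\dots,Z_N$ be independent $\N(0,I)$ vectors, and let $\He_\ell$ be the monic Hermite polynomials. Write $\Pi_j$ for the projection onto spherical harmonics of degree $j$, and define
\[
 h_\ell(v)=\frac1N\sum_i\He_\ell(v\cdot Z_i),\qquad
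 u_{j,l}=\frac{\ii^{j+2l}}{(j+2l)!}\,\Pi_jh_{j+2l}.
\]
The Hermite generating function gives, for $\omega=rv$,
\[
 F(\omega):=e^{\|\omega\|^2/2}\,\frac1N\sum_ie^{\ii\omega\cdot Z_i}=\sum_{j,l\ge0}r^{j+2l}u_{j,l}(v).
\]
Let $g=e^\chi$ correspond to the Gaussian with the empirical mean and, if $q=3$, the empirical covariance. Set
\[
 \xi=F-g,\qquad \xi^\circ=\frac{(\ii r)^q}{q!}h_q+r^{q+1}u_{q-1,1},\qquad \epsilon_r=\frac{r^q}{\sqrt{Nd}} .
\]

\begin{lemma}\label{lem:noise}
Let $d^{2q-1/2}\le N\le d^{2K}$. With probability at least $1-10^{-3}/K$, we have $[\chi]\le C\sqrt{d^{q-1}/N}$ and, for all $r^2\le B$ and all simple $\Delta$,
\begin{align}
 |\langle\xi^\circ,\Delta\rangle_r|&\le C(1+r)\,\epsilon_r\|\Delta\|_r+d^{-1/5}\epsilon_r^2,\label{eq:n1}\\
 |\langle\xi-\xi^\circ,\Delta\rangle_r|&\le d^{-1/5}\epsilon_r\bigl(\|\Delta\|_r+\epsilon_r\bigr).\label{eq:n2}
\end{align}
\end{lemma}

\begin{proof}
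In this proof, norms and inner products of functions carry no subscript when taken on the unit sphere.

\emph{Size of the harmonics.} For $\ell\ge1$ we have $\E h_\ell(v)h_\ell(v')=\ell!\,(v\cdot v')^\ell/N$. Expand $t^\ell$ in Gegenbauer polynomials normalized to equal one at $t=1$. With $\nu=d/2-1$ and rising factorials, the coefficient of degree $j=\ell-2l$ is
\[
 \frac{\ell!}{j!\,l!}\,\frac{(\nu+j)(2\nu)_j}{2^\ell(\nu)_{j+l+1}}\le\frac{\ell!}{j!\,l!\,(2d)^l}.
\]
Hence $\E\|u_{j,l}\|^2\le1/(Nj!\,l!\,(2d)^l)$ for $(j,l)\ne(0,0)$. The sum of $Nd^l\|u_{j,l}\|^2$ over these pairs has mean at most $e^{3/2}$. By Markov's inequality, outside an event of probability $10^{-4}/K$,
\begin{equation}\label{eq:size}
 \|u_{j,l}\|\le C/\sqrt{Nd^l}\qquad\text{for all }(j,l)\ne(0,0).
\end{equation}
The cases $(1,0)$, $(2,0)$ and $(0,1)$, with \eqref{eq:sphere}, give the bound on $[\chi]$. They also show that the linear and quadratic parts of $\chi$ have norms at most $Cr/\sqrt N$ and $Cr^2/\sqrt N$. The Taylor expansions of $F$ and $g$ at the origin agree below degree $q$. So \eqref{eq:taylor} gives
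\begin{equation}\label{eq:xi}
 \Bigl\|\xi-\sum_{j+2l\ge q}r^{j+2l}u_{j,l}\Bigr\|_r\le\frac{C(1+r)^3r^q}{N}\le d^{-1/2}\epsilon_r .
\end{equation}
We also have the crude bound $\|\xi\|_r+\|\xi^\circ\|_r\le d^Cr^q$. It follows from \eqref{eq:size} and \eqref{eq:xi} for $r\le1/2$, and from $|F|\le e^{B/2}$, \eqref{eq:taylor} and \eqref{eq:size} for larger $r$.

\emph{Reduction to polynomials.} Replace each $e^\psi$ in $\Delta$ by $\sum_{l<M}\psi^l/l!$. By \eqref{eq:taylor}, a large constant $M$ makes the error at most $r^qd^{-C'}$, for any prescribed $C'$. Given the crude bound, this error is absorbed by the $\epsilon_r^2$ terms in \eqref{eq:n1} and \eqref{eq:n2}. The truncated functions $v\mapsto\Delta(rv)$ have degree at most $2M$. For all $r$ they lie in a single cone $\mathcal V$, the image of a polynomial map of bounded degree in at most $Cd^{q-1}$ real variables.

\emph{Entropy.} The half-spaces $\{x:\langle x,Y\rangle>0\}$ with $Y\in\mathcal V$ have VC dimension at most $Cd^{q-1}$, by the sign-pattern bound for polynomials of bounded degree \cite{goldberg}. By \cite{haussler}, their $\eta$-packing numbers under any probability measure are at most $(C/\eta)^{Cd^{q-1}}$. Under the standard Gaussian measure, the symmetric difference of two half-spaces has measure equal to the angle between their normals divided by $\pi$. So the unit vectors of $\mathcal V$ have $\eta$-nets of size $(C/\eta)^{Cd^{q-1}}$.

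\emph{Uniform correlation bound.} Let $q\le j\le2M$ and $l\le1$. The function $u_{j,l}$ is an average of $N$ independent terms. Multiply the $i$-th term by the indicator of $\|Z_i\|\le2\sqrt d$. With probability $1-o(1)$ this changes nothing. The terms now have norm at most $C$, second moment at most $Cd^{-l}$, and a rotation-invariant law. The harmonics of degree $j$ form an irreducible space of dimension at least $cd^j$. Hence the terms are centered, with covariance at most $Cd^{-j-l}$ times the identity. For a fixed unit vector $Y$, Bernstein's inequality gives
\[
 |\langle u_{j,l},Y\rangle|\le C\bigl(\sqrt{t/(Nd^{j+l})}+t/N\bigr)\quad\text{with probability at least }1-2e^{-t}.
\]
Apply this to the normalized links between successive $2^{-i}$-nets, with $t=C(i+1)d^{q-1}$, and sum over $i$. With probability $1-o(1)$,
\[
 \sup_{Y\in\mathcal V,\ \|Y\|=1}|\langle u_{j,l},Y\rangle|
 \le C\Bigl(\sqrt{\frac{d^{q-1}}{Nd^{j+l}}}+\frac{d^{q-1}}N\Bigr)
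 \le\frac{C}{\sqrt{Nd}}\bigl(d^{-(j+l-q)/2}+d^{-1/4}\bigr).
\]

\emph{Conclusion.} We have $\xi^\circ=r^qu_{q,0}+r^qu_{q-2,1}+r^{q+1}u_{q-1,1}$. The last display handles the first term and \eqref{eq:size} handles the other two, which proves \eqref{eq:n1}. Among the remaining terms of \eqref{eq:xi}, only those with $j\le2M$ matter. If $l\le1$, then $j\ge q$ and $j+l>q$, so the last display gains a factor $d^{-1/4}$. The terms with $l\ge2$ gain a factor $d^{-1/2}$ by \eqref{eq:size}, after summing a geometric series in $l$. The extra powers of $r$ cost only a power of $\log d$. This proves \eqref{eq:n2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1: The good event, and separation of the two groups.}
Write each observation as its component mean plus $Z_i\sim\N(0,I)$. Give the heavy component the label $0$, and let $\pi_s$ be the fraction of observations with label $s$. With probability $1-o(1)$ we have $\pi_0\ge0.85$ and $w/(2K)\le\pi_s\le2w$ for $s\ge1$, and all $\|Z_i\|$ and $\|Z_i-Z_j\|$, $i\ne j$, lie in $[\sqrt d/2,2\sqrt d]$. Conditionally on the labels, we apply Lemma~\ref{lem:noise} to each of the $K$ subsamples.

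We need one more event, for the heavy subsample of size $N=\pi_0n$. If $q=2$, put $W=N^{-1}\sum_iZ_iZ_i^\top-I$ and require
\begin{equation}\label{eq:ev2}
 |\tr W|\le\sqrt{2d/N},\qquad\lambda_{\max}(W)\ge1.99\sqrt{d/N}.
\end{equation}
The first event has limiting probability greater than $0.682$, by the central limit theorem. The second has probability $1-o(1)$, because the spectral distribution of $\sqrt{N/d}\,W$ converges to the semicircle law on $[-2,2]$ \cite{bai}.

If $q=3$, put $z_{jl}=N^{-1}\sum_iZ_{i1}Z_{ij}Z_{il}$ for $1<j<l$ and require
\begin{equation}\label{eq:ev3}
 d^2/(3N)\le\sum_{1<j<l}z_{jl}^2\le d^2/N .
\end{equation}
This has probability $1-o(1)$, since $N\sum z_{jl}^2$ has mean $p=\binom{d-1}2$ and variance at most $2p+27p^2/N$.

All these events hold together with probability at least $0.68$. They do not involve the kernel, and the rest of the proof is deterministic.

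Call a component \emph{regular} if its mean is within $R'$ of $0$ or of $De_1$, $\Sigma\succeq I/R'$ and $\|\Sigma-I\|_F\le R'$, where $R'=2R+(K\lambda+1)^2$. Put $\tau=1$ if $q=2$ and $\tau=1/(2R')$ if $q=3$.

Split the data and each fit into a heavy part, with index $0$, and a light part, with index $1$. Translate the light parts by $-De_1$. Let $\Phi_0,\Phi_1$ and $\Psi_0,\Psi_1$ be the Fourier transforms of the parts of $\widehat P_n$ and of $Q$, and put
\[
 \ell_r(Q)=\sum_{j=0,1}\bigl(\|\Phi_j-\Psi_j\|_r^2-\|\Phi_j\|_r^2\bigr),\qquad L(Q)=\int\ell_r(Q)\,\rho(\dd r).
\]
For every $R$-localized $Q$ we will construct $Q'\in\M_q$ with
\begin{equation}\label{eq:goal}
 L(Q')\le L(Q)-d^{-C}H,\qquad H:=\int\min(r^{2q},1)\,e^{-\tau r^2/2}\rho(\dd r).
\end{equation}

This suffices. The squared MMD equals $L$ plus a term independent of the fit, plus a cross term between the heavy and light parts. All parts that occur have second moments at most $Cd$ about their centers. The kernels in $\mathcal K$ are uniformly bounded and vanish uniformly at infinity. So the cross term tends to zero uniformly as $D\to\infty$. On the other hand, $H$ is positive and, by Lévy's continuity theorem, continuous in $k$. It is therefore bounded below on $\mathcal K$.

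\medskip
\textbf{Step 2: High frequencies.}
Let $x$ be an observation and $\N(m,\Sigma)$ a regular component in the same part. Then
\[
 \bigl\langle e^{\ii\omega\cdot x},\,e^{\ii\omega\cdot m-\omega^\top\Sigma\omega/2}\bigr\rangle_r
 =e^{-\tau r^2/2}\,\E\,\Omega_d(r\|x-m-G\|),\qquad G\sim\N(0,\Sigma-\tau I).
\]
Here $\|x-m-G\|\ge c\sqrt d$ with probability at least $1-e^{-cd}$. For $q=2$ this holds because $G=0$ and $\|Z_i\|\ge\sqrt d/2$. For $q=3$ it follows from $\Sigma-\tau I\succeq\tau I$ and Anderson's inequality. Also $\|\Psi_j\|_r^2\le e^{-\tau r^2}$. By Lemma~\ref{lem:bessel}, every fit with regular components satisfies
\begin{equation}\label{eq:high}
 |\ell_r(Q)|\le Ce^{-\tau r^2/2}\bigl(e^{-cr^2}+e^{-cd}\bigr).
\end{equation}

Now define a fit $Q^\sharp\in\M_q$ with three components of positive weight. Give weight $1/n$ to $\N(Z_*,\tau I)$, where $Z_*$ is one heavy observation. Add one Gaussian to each part, chosen so that in each part all moments of order less than $q$, including the mass, equal those of the data. The two added components are regular.

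The observation $Z_*$ and its own component contribute $-2n^{-2}e^{-\tau r^2/2}$ to $\ell_r(Q^\sharp)$. All other contributions obey the bound \eqref{eq:high}. Hence there is $C_1$ such that, for every $R$-localized $Q$,
\[
 \ell_r(Q^\sharp)-\ell_r(Q)\le-n^{-2}e^{-\tau r^2/2}\qquad\text{if }r^2>C_1\log d .
\]
For all $r$, the matching of moments gives $\ell_r(Q^\sharp)-\ell_r(Q)\le d^Cr^{2q}$. Since $e^{r^2}\le d^{C_1}$ below the threshold, there is $C_2$ such that for any $B\ge C_1\log d$,
\[
 L(Q^\sharp)-L(Q)\le-\frac H{n^2}+d^{C_2}b,\qquad b:=\int_{r^2\le B}r^{2q}e^{-r^2}\rho(\dd r).
\]
If $d^{C_2}b\le H/(2n^2)$, then $Q^\sharp$ proves \eqref{eq:goal}. We may therefore assume that
\[
 \Gamma:=\frac b{nd}\ge d^{-C_2-6K}H .
\]
The constant $C_2$ does not depend on $B$. So we can fix $B=C\log d$ large enough that, by \eqref{eq:high}, the frequencies $r^2>B$ contribute at most $\Gamma/d$ in absolute value to $L$, for any fit with regular components.

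From now on we multiply all Fourier transforms by $e^{\|\omega\|^2/2}$ and use the norm
\[
 \|f\|^2=\int_{r^2\le B}\|f\|_r^2\,e^{-r^2}\rho(\dd r)
\]
and its inner product. Restricting to $r^2\le B$ can only lower the average of an increasing function. Thus, with $\beta=\beta(\mathcal K)$,
\begin{equation}\label{eq:beta}
 \int_{r^2\le B}r^{2q}(1+r^2)^{2K}e^{-r^2}\rho(\dd r)\le C\beta b .
\end{equation}

\medskip
\textbf{Step 3: Removing a light component costs little.}
Let $F_s,\chi_s,\xi_s$ be the objects of Lemma~\ref{lem:noise} for the subsample with label $s\ge1$. Put
\[
 F_*=\sum_{s\ge1}\pi_se^{\ii s\lambda\omega_1}F_s,\qquad
 g_*=\sum_{s\ge1}\pi_se^{\ii s\lambda\omega_1}e^{\chi_s},\qquad \xi_*=F_*-g_* .
\]
Let $f$ be the transform of any light part with regular components, and let $\Delta=f-g_*$. Each $e^{-\ii s\lambda\omega_1}\Delta$ is simple. Lemma~\ref{lem:noise}, the Cauchy--Schwarz inequality and \eqref{eq:beta} give
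\[
 |\langle\xi_*,\Delta\rangle|\le C\sqrt{w\beta\Gamma}\,\|\Delta\|+o(\Gamma).
\]
Expanding $\|\xi_*-\Delta\|^2$ yields
\begin{equation}\label{eq:light}
 -Cw\beta\Gamma-o(\Gamma)\le\|F_*-f\|^2-\|\xi_*\|^2\le2\|\Delta\|^2+Cw\beta\Gamma+o(\Gamma).
\end{equation}

We now find such an $f$ with only $K-2$ components and $\|\Delta\|^2\le Cw\beta\Gamma$. Let $\nu=\sum_{s\ge1}\pi_s\delta_{s\lambda}$, and let $\nu'$ be its Gauss quadrature with $K-2$ nodes. It is a positive measure on $[\lambda,K\lambda]$ with the same moments as $\nu$ up to order $2K-5$. Since $nd\le d^{2K-4}$, their Fourier transforms, as functions of $\omega_1$, satisfy
\begin{equation}\label{eq:quad}
 \|\widehat\nu'-\widehat\nu\|_r\le Cw\,(r/\sqrt d)^{2K-4}\le Cw\,r^{2K-4}/\sqrt{nd}.
\end{equation}
Take $f=\widehat\nu'e^{\chi'}$, with the exponent $\chi'$ chosen so that the moments of order less than $q$ equal those of the light data. Its vector is a weighted average of the vectors of the $\chi_s$. For $q=3$, its matrix is the same average of their matrices, plus a matrix of rank at most $2K$ and norm at most $C\max_s[\chi_s]$. Hence $[\chi']$ and all $[\chi_s]$ are at most $C\sqrt{d^{q-1}/(wn)}$, and the components of $f$ are regular. Write
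\[
 \Delta=(\widehat\nu'-\widehat\nu)+\Bigl\{\widehat\nu'(e^{\chi'}-1)-\sum_{s\ge1}\pi_se^{\ii s\lambda\omega_1}(e^{\chi_s}-1)\Bigr\}.
\]
Both $\Delta$ and $\widehat\nu'-\widehat\nu$ vanish to order $q$ at the origin, so the expression in braces does too. For bounded $a$ and $[\chi]\le1$, the function $e^{\ii a\omega_1}(e^\chi-1)$ differs from its Taylor polynomial of degree $q-1$ by at most $C[\chi](r/\sqrt d)^q$ in $\|\cdot\|_r$. This follows by expanding both exponentials with \eqref{eq:taylor}, because each resulting term of degree $j$ has norm at most $C[\chi](r/\sqrt d)^j$. So the braces have norm at most $Cr^q\sqrt{w/(nd)}$. Together with \eqref{eq:quad} and \eqref{eq:beta}, this gives $\|\Delta\|^2\le Cw\beta\Gamma$.

By \eqref{eq:light}, replacing the light part of $Q$ by $f$ increases the loss by at most $Cw\beta\Gamma+o(\Gamma)$. The new light part has mass $1-\pi_0$.

\medskip
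\textbf{Step 4: Splitting the heavy component gains more.}
Let $F,g,\xi,\xi^\circ,\epsilon_r$ refer to the heavy subsample, and put $\Gamma_0=b/(Nd)=\Gamma/\pi_0$. If the heavy part of a fit has transform $\pi_0f$, its loss is, up to an additive constant, $\pi_0^2\mathcal E(f)$, where
\[
 \mathcal E(f)=\|F-f\|^2-\|\xi\|^2=\|f-g\|^2-2\langle\xi,f-g\rangle .
\]
Let $\mathcal Q(a)=\|a\|^2-2\langle\xi^\circ,a\rangle$. Suppose that $f-g=a+\eta$, where $a$ and $\eta$ are simple and $\|\eta\|\le d^{-1/3}(\|a\|+\sqrt\Gamma)$. Then Lemma~\ref{lem:noise} and \eqref{eq:beta} give
\begin{equation}\label{eq:lin}
 |\mathcal E(f)-\mathcal Q(a)|\le d^{-1/6}\bigl(\|a\|^2+\Gamma\bigr).
\end{equation}

The single heavy component of $Q$ can be written as $f=\kappa(r)\,g\,e^\psi$, where the exponent $\psi$ has a traceless matrix. The factor $\kappa(r)\in[0,3]$ contains the weight and the trace of the covariance discrepancy. Put $a=\kappa-1+\psi$. On each sphere, $\kappa-1$ and $\psi$ are orthogonal. We have
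\[
 f-g-a=(g-1)(\kappa e^\psi-1)+(\kappa-1)\psi+\kappa(e^\psi-1-\psi),
\]
whose $\|\cdot\|_r$ norm is at most $Cd^{-2/5}\|a\|_r$ by \eqref{eq:taylor} and Hölder's inequality. So \eqref{eq:lin} applies.

If $\|a\|^2>d^{1/12}\Gamma$, then \eqref{eq:n1} and \eqref{eq:lin} give $\mathcal E(f)>0=\mathcal E(g)$. In that case we first replace $f$ by $g$, for which $a=0$. We may thus assume $\|a\|^2\le d^{1/12}\Gamma$. Then
\begin{equation}\label{eq:one}
 \mathcal E(f)=\mathcal Q(\psi)+\mathcal Q(\kappa-1)+o(\Gamma)\ge\mathcal Q(\psi)-\|\Pi_0\xi^\circ\|^2-o(\Gamma).
\end{equation}

We replace $f$ by the two-component part $f'=\tfrac12ge^\psi(e^{\psi_+}+e^{\psi_-})$. Below we choose exponents $\psi_\pm$ with $[\psi_\pm]=o(1)$, and a simple function $Y$ orthogonal to $\psi$, such that
\begin{gather}
 \|Y\|_{r,4}\le C\epsilon_r,\qquad
 \bigl\|\tfrac12(e^{\psi_+}+e^{\psi_-})-1-Y\bigr\|_{r,4}\le d^{-2/5}\epsilon_r,\label{eq:split}\\
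 \mathcal Q(Y)+\|\Pi_0\xi^\circ\|^2\le-\Gamma_0/25 .\label{eq:gain}
\end{gather}
The components of $f'$ are then regular. By \eqref{eq:taylor} and \eqref{eq:split}, we can apply \eqref{eq:lin} to $f'$ with $a=\psi+Y$. Using \eqref{eq:one} and \eqref{eq:gain}, we obtain
\begin{equation}\label{eq:two}
 \mathcal E(f')=\mathcal Q(\psi)+\mathcal Q(Y)+o(\Gamma)\le\mathcal E(f)-\Gamma_0/25+o(\Gamma).
\end{equation}

\emph{The choice for $q=2$.} Let $u$ be a top eigenvector of $W$ with $\|u\|^2=x:=0.85\sqrt{d/N}$. Take $\psi_\pm=\pm\ii u\cdot\omega$ and $Y=-\frac12(u\cdot\omega)^2$. The expansion of the cosine gives \eqref{eq:split}, and $Y\perp\psi$ by parity. The even part of $\xi^\circ$ is $-\frac12\omega^\top W\omega$. By \eqref{eq:sphere},
\[
 \mathcal Q(Y)=\frac{b\,\{3x^2-2x(\tr W+2\lambda_{\max}(W))\}}{4d(d+2)},\qquad
 \|\Pi_0\xi^\circ\|^2=\frac{b\,(\tr W)^2}{4d^2}.
\]
By \eqref{eq:ev2}, the expression in braces is at most $-2.19\,d/N$, while $(\tr W)^2\le2d/N$. This proves \eqref{eq:gain}.

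\emph{The choice for $q=3$.} Let $t=(d^2/N)^{1/6}$. Let $A$ be the symmetric matrix with $A_{jl}=z_{jl}/t$ for $1<j<l$, and with zero diagonal and zero first row. By \eqref{eq:ev3}, $\|A\|_F\le2t^2$. Take
\[
 \psi_\pm=\pm\bigl(\ii t\omega_1-\tfrac12\omega^\top A\omega\bigr)+\tfrac12t^2\omega_1^2,\qquad
 Y=-\ii\omega_1\sum_{1<j<l}z_{jl}\,\omega_j\omega_l .
\]
In the expansion of $e^{t^2\omega_1^2/2}\cosh(\ii t\omega_1-\frac12\omega^\top A\omega)$ the quadratic terms cancel, and the cubic term is $Y$. By \eqref{eq:taylor} the rest has norm at most $C(tr/\sqrt d)^4$. Since $\epsilon_r=(tr/\sqrt d)^3$, this gives \eqref{eq:split}.

The function $Y$ is a harmonic of degree three, so $Y\perp\psi$. By sign symmetry, it is the orthogonal projection of $\xi^\circ$ onto the span of the functions $\ii\omega_1\omega_j\omega_l$. Hence
\[
 \mathcal Q(Y)=-\|Y\|^2=-\frac{b\sum z_{jl}^2}{d(d+2)(d+4)}\le-\Gamma_0/4 .
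\]
Also $\Pi_0\xi^\circ=0$, so \eqref{eq:gain} holds.

\medskip
\textbf{Step 5: Conclusion.}
Let $Q'$ consist of the $K-2$ components from Step~3 and the two from Step~4. The two parts have masses $1-\pi_0$ and $\pi_0$, so $Q'\in\M_q$. Since $\pi_0^2\Gamma_0\ge\Gamma/2$, Steps~2 and~3 and \eqref{eq:two} give
\[
 L(Q')-L(Q)\le-\Gamma/50+Cw\beta\Gamma+o(\Gamma)\le-\Gamma/100,
\]
provided $c_0$ is small and $d$ is large. As $\Gamma\ge d^{-C}H$, this is \eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:tv}}

\begin{lemma}\label{lem:tv}
There are $R$ and $c>0$, depending only on $K$ and $\lambda$, with the following property. For large $d$, $D\ge\sqrt d$ and $d^{-1/100}\le w\le1/10$, every $Q\in\M_3$ with $\TV(Q,P_{w,D})\le cw$ is $R$-localized.
\end{lemma}

\begin{proof}
If $\Sigma$ has eigenvalues $x_j$, the Hellinger affinity of $\N(m,\Sigma)$ and $\N(0,I)$ is
\[
 \prod_j\Bigl(\frac{2\sqrt{x_j}}{1+x_j}\Bigr)^{1/2}\exp\bigl(-\tfrac14m^\top(\Sigma+I)^{-1}m\bigr).
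\]
If it is at least $a$, then
\begin{equation}\label{eq:aff}
 a^4/4\le x_j\le4a^{-4},\qquad\|m\|^2\le20a^{-4}\log(1/a),\qquad\|\Sigma-I\|_F\le C(a).
\end{equation}

Suppose the lemma fails. Then there is a sequence of examples with $d\to\infty$ and $\TV(Q,P_{w,D})=o(w)$, whose $j$-th term is not $j$-localized. Identify laws with densities, and write $P_{w,D}=(1-w)\varphi+wP_1$ with $\varphi=\N(0,I)$. Write $Q=Q_0+Q_1$, where $Q_0$ collects the components whose affinity with $\varphi$ is at least $d^{-1/50}$.

By \eqref{eq:aff}, $Q_0$ and $\varphi$ give mass $o(w)$ to the half-space where the first coordinate exceeds $D/2$. On its complement, $wP_1$ has mass $o(w)$. So does $Q_1$, because $Q_1\le\min(Q_1,\varphi)+(Q-\varphi)_+$ and $\int\min(Q_1,\varphi)\le Kd^{-1/50}$. Therefore
\[
 \|Q_0-(1-w)\varphi\|_{L^1}+\|Q_1-wP_1\|_{L^1}=o(w).
\]
In particular $Q_0\ne0$, so $Q_1$ has at most $K-1$ components.

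Pass to a subsequence along which the weights of $Q_1/w$ converge. A component with positive limiting weight has affinity bounded below with some component of $P_1$. By \eqref{eq:aff}, its parameters are bounded after translation by $-De_1$. Project onto the first coordinate and pass to the limit. Identifiability of univariate Gaussian mixtures \cite{teicher} shows that there are $K-1$ such components. Then $Q_0$ has a single component, whose affinity with $\varphi$ tends to one. So $Q$ is $R$-localized for a fixed $R$ along the subsequence, which is a contradiction.
\end{proof}

Take $R$ from the lemma and $D\ge\max(D_0,\sqrt d)$. Part~1 follows from Theorem~\ref{thm:main} with $w=c_0(\log d)^{-2K}$.

For part~2, use the compact family $\mathcal K=\{\phi(\|x-y\|/\sigma):d\le\sigma^2\le4d\}$. By \cite{schoenberg}, $\phi(t)=\int e^{-ut^2/2}\gamma(\dd u)$ for a fixed finite nonzero measure $\gamma$ on $(0,\infty)$. Under $\rho$ we then have $r^2=u\|G\|^2/\sigma^2$, with $u$ distributed according to $\gamma$ and $G\sim\N(0,I)$. The numerator in $\beta(\mathcal K)$ is at most $C\phi(0)$, and the denominator is bounded below uniformly in $d$. So $w$ can be taken constant.

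With probability $1-o(1)$, more than half of all pairs consist of two heavy observations, and all such pairs have squared distance in $[d,4d]$. The median heuristic then selects a member of $\mathcal K$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The means of $P$ and $Q$ lie in a subspace of dimension $p$, $1\le p\le2K$, which we identify with $\R^p$. The Fourier transform of $P-Q$ is $f(\omega)e^{-\|\omega\|^2/2}$, where $f$ is a sum of at most $2K$ imaginary exponentials on $\R^p$. With $S=\sigma^2+2$ and $G\sim\N(0,I_p)$,
\[
 \MMD_k^2(P,Q)=(\sigma^2/S)^{d/2}\,\E|f(G/\sqrt S)|^2\ge e^{-1}\E|f(G/\sqrt S)|^2 .
\]

We use the Turán--Nazarov inequality \cite{nazarov}. If $h$ is a linear combination of $M$ imaginary exponentials on $\R$, and $A$ is a measurable subset of an interval $J$, then $\sup_J|h|\le(C|J|/|A|)^{M-1}\sup_A|h|$. Apply it to $h(t)=f(tv/\sqrt S)$ for a unit vector $v\in\R^p$. Let $A$ be the subset of $[1,2]$ where $|h|^2\le2\int_1^2|h|^2$, so that $|A|\ge1/2$. For $u\ge0$ we get
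\[
 |f(uv)|^2\le C_K\bigl(S(1+u^2)\bigr)^{2K-1}\int_1^2|f(tv/\sqrt S)|^2\,\dd t .
\]
Multiply by $u^{p-1}e^{-u^2}$ and integrate over $u$ and $v$. By Plancherel's theorem, the marginal densities of $P$ and $Q$ on $\R^p$ are within $C_K\delta$ in $L^2$.

Both marginals have mass at most $\delta$ outside the union of $2K$ balls of radius $C_K\sqrt{\log(e+1/\delta)}$. This union has volume at most $C_K\log^K(e+1/\delta)$. The Cauchy--Schwarz inequality gives the first claim.

A minimizer satisfies $\MMD_k(\widehat Q,P)\le2\MMD_k(\widehat P_n,P)$, and $\E\MMD_k^2(\widehat P_n,P)\le1/n$. Markov's inequality gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

Put $S=\sigma^2+2\asymp d$, $\omega=(t,\omega')$ and $X=(X_1,X')\sim P$. Multiply characteristic functions by $e^{\|\omega\|^2/2}$. The MMD is then proportional to the distance in $L^2(\N(0,I/S))$, and one observation corresponds to $U=e^{\ii\omega\cdot X+\|\omega\|^2/2}$.

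Without the constraint $\sum_s\alpha_s=1$, the tangent space of the model is
\[
 \mathcal T=\Bigl\{\sum_sp_s(\ii\omega)e^{\ii a_st}:\ p_s\text{ a real polynomial of degree less than }q\Bigr\}.
\]
For $f\in\mathcal T$ let $|f|$ be the Euclidean norm of the coefficients of the $p_s$. It is equivalent to the norm of the corresponding parameter increment, uniformly in $d$. The constraint on the weights reads $f(0)=0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal T$, and let $G\in\mathcal T$ represent evaluation at the origin. The influence function is the projection of $U-\E U$ onto the constrained tangent space, which is
\begin{equation}\label{eq:infl}
 \Pi(U-\E U)-\zeta\,G/G(0),\qquad\zeta=(\Pi U)(0)-1 .
\end{equation}
We estimate the two terms in turn.

\emph{The first coordinate.} Let $\mathcal T_j$ be the real span of the functions $(\ii t)^le^{\ii a_st}$ with $l<j$. It has dimension $M=jK$. The confluent Vandermonde matrix is invertible, so $\mathcal T_j$ has a fixed basis $f_l(t)=(\ii t)^l+O(|t|^M)$, $0\le l<M$. In the variable $z=\sqrt S\,t$, we have $S^{l/2}f_l=(\ii z)^l+O(S^{-1/2})$ in $L^2(\N(0,1))$. This has two consequences.

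First, $u_x(t)=e^{\ii xt+t^2/2}$ is within $C(1+|x|)^MS^{-M/2}$ of $\sum_{l<M}\He_l(x)f_l/l!$ in $L^2$. Its projection $u_x^{(j)}$ onto $\mathcal T_j$ therefore satisfies
\begin{equation}\label{eq:ux}
 |u_x^{(j)}|\le C(1+|x|)^M,\qquad|u_x^{(j)}(0)-1|\le C(1+|x|)^MS^{-M/2}.
\end{equation}

Second, let $G_j\in\mathcal T_j$ represent evaluation at zero. Its coordinates in the basis $S^{l/2}f_l$ are within $O(S^{-1/2})$ of the coordinates of $\sum_{l<M}\He_l(0)\He_l(z)/l!$ in the basis $(\ii z)^l$. This polynomial is even, has degree exactly $2\lfloor(M-1)/2\rfloor$, and is positive at zero. Thus
\begin{equation}\label{eq:Gj}
 G_j(0)\asymp1,\qquad|G_j|\asymp d^{\lfloor(jK-1)/2\rfloor}.
\end{equation}

\emph{The other coordinates.} Let $H$ range over the functions $1$, $\ii\omega_j$ and, if $q=3$, $\omega_j\omega_l-\delta_{jl}/S$, where $2\le j\le l$. The space $\mathcal T$ is the orthogonal sum of the spaces $H\,\mathcal T_{q-\deg H}$. Hence
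\[
 \Pi U=\sum_H\varrho_H(X')\,H\,u_{X_1}^{(q-\deg H)},
\]
where $\varrho_H$ is the coefficient of $H$ in the Hermite expansion of $U'=e^{\ii\omega'\cdot X'+\|\omega'\|^2/2}$. A Gaussian integral shows that $\varrho_H$ equals
\[
 \bigl(S/(S-1)\bigr)^{(d-1)/2}\,e^{-\|X'\|^2/(2S-2)}
\]
times a polynomial of degree at most two, in at most two coordinates, with bounded coefficients. The displayed factor has second moment $(1-S^{-2})^{-(d-1)/2}$, and it follows that $\E\varrho_H^2\le C$. With \eqref{eq:ux}, this gives $\E|\Pi(U-\E U)|^2\le Cd^{q-1}$.

\emph{The constraint term.} On the span of the functions $H$, evaluation at zero is represented by $G'=1$ if $q=2$, and by $G'=1-\frac12(S\|\omega'\|^2-d+1)$ if $q=3$. By \eqref{eq:ux}, $\zeta$ differs from $\zeta'=\langle G',U'-1\rangle$ by $O(d^{-K/2})$ in $L^2(P)$.

We have $\E\,U'(\omega')\overline{U'(\omega'')}=e^{\omega'\cdot\omega''}$. For $q=3$, multiplication by $G'$ multiplies the mean of a homogeneous polynomial of degree $2l$ by $1-l$. Expanding the exponential gives
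\[
 \E\zeta'^2=\sum_{l\ge1}c_l\,\frac{((d-1)/2)_l}{l!\,S^{2l}}\asymp d^{-(q-1)},
\]
where $c_l=1$ if $q=2$ and $c_l=(l-1)^2$ if $q=3$. Since $K\ge3$, also $\E\zeta^2\asymp d^{-(q-1)}$.

Finally, $G=G_q+(G'-1)G_1$. Put $J=\lfloor(qK-1)/2\rfloor$. By \eqref{eq:Gj}, $G(0)\asymp d^{q-2}$. For $q=3$ we have $|(G'-1)G_1|=O(d^{(K+2)/2})=o(d^J)$, so $|G|\asymp d^J$ in both models. The second term in \eqref{eq:infl} therefore has mean square of order $d^{2J-3q+5}$. For $K\ge3$ this dominates $d^{q-1}$, and it is the order claimed for $\tr V$.

The Fisher information splits orthogonally according to the Hermite polynomials in $X'$ of degree less than $q$. There are of order $d^{q-1}$ blocks, and each is one of finitely many fixed positive definite matrices. So its inverse has trace of order $d^{q-1}$. \qed

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
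Let $\Lambda$ be the spectral measure of $k$, and put $k_0=\Lambda(\R^d)$ and $H=\int e^{-\|\omega\|^2/2}\Lambda(\dd\omega)>0$. Let $P'$ be obtained from $P$ by Gauss quadrature of the mixing measure with $K-1$ nodes. Moments agree up to order $2K-3$. Averaging over a uniform unit vector $v$,
\[
 \E_v\MMD_k^2(P,P')\le C\int\E_v(v\cdot\omega)^{4K-4}e^{-\|\omega\|^2}\Lambda(\dd\omega)\le C'd^{2-2K}H .
\]
Fix a $v$ for which this bound holds, and let $\|z\|\to\infty$. Uniformly over a compact set of parameters, the squared MMD to $(1-\varepsilon)P+\varepsilon\delta_z$ is at least $\varepsilon^2k_0-o(1)$. For the fit $(1-\varepsilon)P'+\varepsilon\N(z,I)$, it is at most
\[
 C'd^{2-2K}H+\varepsilon^2\int(1-e^{-\|\omega\|^2/2})^2\Lambda(\dd\omega)+o(1)
 \le\varepsilon^2k_0-(\varepsilon^2-C'd^{2-2K})H+o(1).
\]
This is strictly smaller once $\varepsilon^2\ge2C'd^{2-2K}$ and $\|z\|$ is large.
\end{proof}

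\begin{proof}[Proof of Proposition~\ref{prop:pca}]
In the first half of the sample, let $\pi_s$ and $\bar X_s$ be the frequency and the sample mean of component $s$, with $\bar X_s=m_s$ if $\pi_s=0$. The second-moment matrix is $\sum_s\pi_s\bar X_s\bar X_s^\top+T$, where $T$ is the pooled within-component covariance. Put $\eta=C_K\sqrt{d/n}$. By the standard bound for Gaussian sample covariances and Markov's inequality, with probability at least $0.9$,
\[
 \|T-I\|_{\mathrm{op}}\le\eta,\qquad\pi_s\|\bar X_s-m_s\|^2\le\eta,\qquad|\pi_s-\alpha_s|\le\eta\quad\text{for all }s.
\]
All eigenvalues after the $K$-th are then at most $1+\eta$. Hence $\pi_s(v\cdot\bar X_s)^2\le2\eta$ for each unit vector $v\perp U$, and $\pi_s\operatorname{dist}(m_s,U)^2\le6\eta$. Projecting the means onto $U$ therefore changes $P$ in total variation by at most
\[
 \sum_s\alpha_s\min\{1,\operatorname{dist}(m_s,U)\}\le C_K(d/n)^{1/4}.
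\]
Conditionally on $U$, the projected second half is a sample from a unit-covariance mixture in dimension $K$. By Theorem~\ref{thm:upper}, with probability at least $0.9$ the fitting error is at most $C_Kn^{-1/2}\log^{K/2}n\le C_K'n^{-1/4}$.
\end{proof}

\end{document}
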